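\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\frf}{\hat f_{\mathrm{RF}}}
\newcommand{\cH}{\mathcal{H}}

\title{On Spatial Adaptation without Stopping Rules for Random Forests}
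\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CART adapts to spatially varying smoothness when it is stopped by a minimum impurity decrease (MID) threshold, and it can fail to adapt when it is stopped by leaf size. Random forests, however, are usually grown with no stopping rule at all. We prove that in sufficiently high dimension they need none. We study ordinary CART trees grown on half-samples until each leaf holds one observation, with no honesty, balance constraint or pruning. If the errors are Gaussian and the number of irrelevant binary features exceeds a large power of the sample size, the average of these trees behaves like an average of MID trees whose threshold is set automatically at the noise level. This comparison holds for every bounded regression function. Under the conditions that make CART-MID spatially adaptive, the fully grown forest therefore attains the local anisotropic minimax rate, up to a factor $\exp\{O((\log\log d)^3)\}$ in dimension $d$, simultaneously at all values of the relevant features. Without the irrelevant features the same forest can be inconsistent.
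\end{abstract}

\section{Introduction}

A random forest averages regression trees, each grown by the CART rule on a resampled data set \citep{breiman1984,breiman2001}. In common use, the trees are grown until each leaf holds one or a few observations, and the same responses serve both to choose the splits and to label the leaves. Convergence rates, by contrast, have been proved for trees and forests that are explicitly regularized. The regularizer may be a depth limit \citep{chi2022,mazumder2023,klusowski2024}, the resolution of a partition drawn independently of the responses \citep{biau2012,mourtada2020}, or a small subsample combined with honest sample splitting \citep{wager2018,syrgkanis2020}.

\citet{xu2026} showed that the choice of regularizer matters. Under structural conditions, CART with the minimum impurity decrease (MID) rule attains at every point the rate dictated by the local smoothness. They also gave an example in which no minimum leaf size does so, and they asked whether their theory extends to forests. A fully grown forest seems the least promising candidate, since it uses the leaf size rule with its worst setting. Indeed, deep forests can be inconsistent in low dimension \citep{lin2006,tang2018,deep2026}. Yet they predict well in practice \citep{wyner2017}, and they can even improve when pure noise features are added to the data \citep{mentch2022}. We therefore ask:

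\begin{quote}
\emph{Can a forest of fully grown CART trees match the locally adaptive rates of a well-stopped tree? If so, what takes the place of the stopping rule?}
\end{quote}

We show that it can, and that irrelevant features supply the stopping rule. Suppose that $s$ signal features are accompanied by $q\ge n^{Cs}$ independent binary noise features. In a node where the regression function is nearly constant, the best noise feature reduces the residual sum of squares by about $2\sigma^2\log q$. A signal feature is chosen only if it does better. This is an MID test with a threshold of the order required by \citet{xu2026}. The tree does not halt when the test fails, of course. It goes on to interpolate the data, so three things have to be proved.

\begin{enumerate}
\item[(a)] (Stopping.) Once the signal features lose the test, they are not used again, even in small nodes whose responses have been heavily selected.
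\item[(b)] (Averaging.) Subsampling removes the fluctuations caused by the noise features, although all trees share those features.
\item[(c)] (Centering.) The response at the end of the path is nearly unbiased for the mean of the node where the test failed, \emph{conditionally on all the responses}.
\end{enumerate}

Item (c) is the main difficulty, and it is where the lack of honesty is felt. A noise split sends the query to each child with probability $1/2$, whatever their sizes, and those sizes depend on the responses. The node means are therefore not a martingale. Their defects have to cancel to order $N^{-1/2}$, where $N$ is the size of the node where the test failed. We obtain this cancellation from a stability property. Replacing the $N$ responses by a fresh Gaussian sample, arranged in the same order, leaves the whole path unchanged except with probability about $N^{-1/2}$. For the fresh sample the bias vanishes by symmetry.

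Theorem~\ref{thm:main} combines these facts into a comparison between the fully grown forest and a forest of stopped trees. It assumes only that the regression function is bounded. Theorem~\ref{thm:rate} deduces that, under the conditions of \citet{xu2026} and for $q$ polynomial in $n$,
\[
|\frf(\bx,\bz)-f^*(\bx)|\le n^{-\bar\alpha(\bx)/(2\bar\alpha(\bx)+s)+o(1)}
\qquad\text{for all }\bx\in[0,1]^s
\]
with high probability. Here $\bar\alpha(\bx)$ is the local harmonic smoothness and $\bz$ is any fixed value of the noise features. The forest has no tuning parameter. It is not told the noise variance, the smoothness, or which features are relevant.

\section{Setup and preliminaries}

\subsection{Regression model}

The data are $n$ independent copies of $(\bX,\bZ,Y)\in[0,1]^s\times\{-1,1\}^q\times\R$, where
\[
Y=f^*(\bX)+\sigma\xi,\qquad\sigma>0.
\]
The coordinates of $\bX$ are the \emph{signal features}, and their joint law is arbitrary. The coordinates of $\bZ$ are the \emph{noise features}. The algorithm treats all $d=s+q$ features alike.

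\begin{assumption}[Gaussian errors and binary noise features]\label{ass:model}
The variables $\bX$, $\bZ$ and $\xi$ are independent, $\bZ$ is uniform, and $\xi\sim\mathcal N(0,1)$. Moreover, $\sup|f^*|\le\kappa\sigma$ for some $\kappa<\infty$.
\end{assumption}

\begin{assumption}[High dimension]\label{ass:dim}
We have $q\ge n^{C_0s}$ for a sufficiently large universal constant $C_0$, and $n\ge n_0(s,\kappa)$.
\end{assumption}

Both assumptions are in force throughout.

\subsection{Notation}

\paragraph{Scales and constants.}
We write
\[
m=\lfloor n/2\rfloor,\qquad \ell=\log q,\qquad \nu=30s\log n,\qquad \Lambda=\exp\{C(\log\ell)^3\}.
\]
The letters $C$ and $c$ denote positive universal constants that may change between occurrences, including inside $\Lambda$. Assumption~\ref{ass:dim} makes $\nu/\ell$ as small, and $\ell$ as large, as we please. In proofs we rescale to $\sigma=1$. We also condition on $\bX_1,\dots,\bX_n$, except in the proof of Theorem~\ref{thm:rate}.

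\paragraph{Vectors and nodes.}
From now on $Y$, $\xi$, $f=(f^*(\bX_i))_i$ and $Z_j=(Z_{ij})_i$ denote vectors indexed by the observations, which we call \emph{rows}. The norm $\|\cdot\|$ is Euclidean. A node is identified with its set $A$ of rows. For a vector $y$, we write $y_A$ for its restriction to $A$, $\bar y_A$ for its mean on $A$, and $\Pi_Ay=(y-\bar y_A)\1_A$. We put
\[
v(A)=\|\Pi_Af\|^2/|A|,\qquad \osc(A)=\max_{i,i'\in A}|f_i-f_{i'}|.
\]

\subsection{Splits and impurity decrease}

A bipartition $A=A_L\cup A_R$ into nonempty sets has the unit \emph{contrasts}
\[
u=\pm\sqrt{\frac{|A_L||A_R|}{|A|}}\left(\frac{\1_{A_L}}{|A_L|}-\frac{\1_{A_R}}{|A_R|}\right).
\]
Its \emph{score} is $|\ip uY|$. On a sample of size $m$, its impurity decrease is $\ip uY^2/m$. A \emph{signal contrast} is one obtained by thresholding a signal feature. A sign vector $\zeta$ that is not constant on $A$ gives the contrast $u_A(\zeta)=\Pi_A\zeta/\|\Pi_A\zeta\|$, and
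\begin{equation}\label{eq:score}
\ip{u_A(\zeta)}y=\frac{\ip\zeta{\Pi_Ay}}{\sqrt{|A|(1-\bar\zeta_A^2)}}.
\end{equation}
The two values of a contrast differ by at least $2/\sqrt{|A|}$. Given two different bipartitions, some pair of rows is separated by exactly one of them. Hence distinct contrasts $u,w$ of $A$ satisfy
\begin{equation}\label{eq:angle}
1-\ip uw=\tfrac12\|u-w\|^2\ge 1/|A|.
\end{equation}

\subsection{Forests and stopping rules}

\paragraph{The fully grown forest.}
Each tree receives a uniformly random set $I$ of $m$ rows. At each node it takes the split of largest score over all features, with the threshold midway between adjacent values. It continues until no split is possible, and it predicts by the leaf mean. Ties between features are broken uniformly at random. To implement this, we give each feature an independent $\mathrm{Unif}[0,1]$ \emph{priority} at each row set and let the higher priority win. Let $\Theta$ collect $I$ and the priorities, and let $T_\Theta$ be the fitted tree. The forest is
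\[
\frf(\bx,\bz)=\E_\Theta[T_\Theta(\bx,\bz)].
\]

\paragraph{Stopped trees.}
CART-MID$(\delta)$ is grown with the same $\Theta$ on the signal features alone. It stops at a node whose best impurity decrease is less than $\delta$. Its leaf at $\bx$ is $A_\delta(\bx)$. In the fully grown tree, let $A^\dagger(\bx)$ be the first node on the query's path that is split on a noise feature, or the leaf if there is none. This node does not depend on $\bz$.

\paragraph{Noise paths.}
A \emph{column} is a vector $Z_j$ together with its priorities. The \emph{noise path} from $A_0$ is the query's path $A_0\supset A_1\supset\cdots$ when only noise features may be used. Changing the sign of a column changes no partition. We may therefore take $\bz=(1,\dots,1)$, or equally take $\bz$ uniform. A column is used at most once on a path, so the second choice shows that noise paths satisfy
\begin{equation}\label{eq:route}
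\P\{i\in A_t\mid Y\}\le 2^{-t}.
\end{equation}

\subsection{Leave-out bounds for noise features}

A \emph{challenger} is one additional independent column. Given a path, let $\phi(\zeta)$ be the probability, over its priorities, that a challenger with entries $\zeta$ would beat the winner at some node or split the leaf. We write $\E_\zeta$ for the average over uniform sign vectors. The lemmas in this subsection and the next are proved in Appendix~\ref{app:tools}.

\begin{lemma}[Leave-out bounds]\label{lem:loo}
Fix the responses, the starting node and the signal priorities. Consider the full path or the noise path, grown with $q$, $q-1$ or $q-2$ columns, and let $J$ be its number of splits.
\begin{enumerate}
\item[\textup{(i)}] With probability at least $1-q^{-10}$, we have $\E_\zeta\phi\le30(J+1)\ell/q\le q^{-0.99}$.
\item[\textup{(ii)}] Attach at most $q$ vectors to each possible sequence $(A_0,\dots,A_t)$. With probability at least $1-q^{-10}$,
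\begin{equation}\label{eq:hoef}
|\ip{Z_j}h|\le6\sqrt\ell\,\|h\|
\end{equation}
for every $t$, every $h$ attached to the realized sequence, and every column $j$ not used at $A_0,\dots,A_{t-1}$.
\item[\textup{(iii)}] Attach to each node $A$ a set $\mathcal E(A)$ of sign vectors of probability at most $p$. The probability that the noise path uses a column in $\mathcal E(A_t)$ at $k$ or more steps $t<t_0$ is at most $(t_0qp)^k$.
\end{enumerate}
\end{lemma}

Part (i) gives lower bounds on winning scores. If a challenger scores at least $x$ at a node with probability exceeding the bound in (i), then the winner there also scores at least $x$. For the same reason, the leaf has a single row.

\begin{lemma}[Noise floor]\label{lem:floor}
There is a universal $c_0>0$ such that the following holds on the event of Lemma~\ref{lem:loo}(i). Let $A$ lie on the path and let $y=\Pi_AY$. If $W\subseteq A$ satisfies $0<\|y_W\|_\infty\le c_0\|y_W\|/\sqrt\ell$, then the winning score at $A$ is at least $\|y_W\|\sqrt{1.7\ell/|A|}$.
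\end{lemma}

\subsection{Paths as cones}

Fix the columns and a node $A_0$ with at least $\ell^9$ rows. Along the noise path, let $N_t=|A_t|$, let $j_t$ be the winning column, and let $u_t$ be its contrast, signed so that $\ip{u_t}Y>0$. The vectors $u_t$ are orthonormal. We call $(j_t,u_t)_{t<k}$ the \emph{label} of length $k$. Up to a null set, the response vectors that produce a given label form the open convex cone
\begin{equation}\label{eq:cone}
K=\{y:\ip{u_t-w}y>0\text{ for all }t<k\text{ and all }w\ne u_t\text{ of the form }\pm u_{A_t}(Z_j)\}.
\end{equation}
Polyhedral descriptions of this kind are familiar from selective inference \citep{lee2016,neufeld2022}. Note that $K+h\subseteq K$ for every $h$ in the closure $\overline K$.

\begin{lemma}[Gaussian shifts]\label{lem:shift}
Let $Y\sim\mathcal N(f,\mathrm{Id})$. Suppose that $E+h_1,\dots,E+h_H$ are disjoint subsets of a set $K'$, and that $\ip{h_i}{y-f}+\|h_i\|^2/2\le x$ for all $i$ and all $y\in E$. Then $\P\{Y\in E\}\le e^xH^{-1}\P\{Y\in K'\}$.
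\end{lemma}

Fix a large universal constant $M$, and let $b$ be the first index with $N_b<M\ell$. A label of length $k$ is \emph{regular} if, for each $t\le\min(k,b)$, inequality \eqref{eq:hoef} holds for all columns not used before $A_t$ whenever $h$ is $\1_{A_t}$, $u_{t-1}$, or a signal contrast of $A_t$. Given the features, this is a property of the label alone. By Lemma~\ref{lem:loo}(ii), the realized labels are regular with probability at least $1-q^{-10}$.

On a regular label, each column not yet used has mean at most $\gamma_t=6\sqrt{\ell/N_t}$ in absolute value on $A_t$. The $\gamma_t$ grow geometrically, so for large $M$,
\begin{equation}\label{eq:sizes}
0.49\le\frac{N_{t+1}}{N_t}\le0.51\quad(t<b),\qquad
\sum_{t<b}\gamma_t\le\frac C{\sqrt M},\qquad
N_t\ge2^{-t-1}N_0\quad(t\le b),\qquad b\le\ell.
\end{equation}
Also, the denominator in \eqref{eq:score} is at least $\sqrt{N_t}/1.01$ for $t<b$.

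\begin{lemma}[Reinforcing directions]\label{lem:boost}
Consider a regular label of length $k\le b$. For $\rho\in\{0.9,1\}$ and all $t,w$ in \eqref{eq:cone},
\begin{equation}\label{eq:boost}
\Bigl\langle u_t-w,\ \sum_{t'<k}\rho^{k-1-t'}u_{t'}\Bigr\rangle\ge0.1\,\rho^{k-1-t}.
\end{equation}
Let $D_k=\sum_{t<k}0.9^{k-1-t}u_t$, so that $\|D_k\|\le3$. Then $\theta D_k+h\in\overline K$ in each of the following cases:
\begin{enumerate}
\item[\textup{(a)}] $h$ is supported on $W\subseteq A_k$ and $\theta\ge40\|h\|\sqrt{|W|/N_k}$;
\item[\textup{(b)}] $h$ is a multiple of a signal contrast of $A_k$ and $\theta\ge140\|h\|/\sqrt M$.
\end{enumerate}
\end{lemma}

\section{Warm-up: a fully grown tree on pure noise}

We first treat the centering problem with no signal features present. For $y\in\R^N$, let $T^\circ(y)$ be the leaf value of the noise path with responses $y$, grown with $q$ or $q-1$ columns. Let $F_y$ be the empirical distribution function of $y$, and let $\Phi$ be the standard normal distribution function.

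\begin{theorem}[Conditional centering]\label{thm:center}
Let $\ell^9\le N\le n$ and $\varepsilon\ge\sqrt{\ell/N}$. Let $y\in\R^N$ be a deterministic vector with $\|y\|_\infty\le\sqrt\ell$ and
\begin{equation}\label{eq:cdf}
|F_y(x)-\Phi(x)|\le\varepsilon e^{-x^2/4}+\varepsilon^2\qquad\text{for }|x|\le\sqrt\ell+1.
\end{equation}
Then $|\E[T^\circ(y)]|\le\Lambda\varepsilon$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:center}}

Let $G\sim\mathcal N(0,\mathrm{Id}_N)$ be independent of the columns, and let $G+\eta$ be the rearrangement of $y$ in the same order as $G$. The columns are exchangeable across rows, and $T^\circ$ is odd. Hence
\begin{equation}\label{eq:ghost}
\E[T^\circ(y)]=\E[T^\circ(G+\eta)-T^\circ(G)].
\end{equation}
All nodes below belong to the path of $G$.

\paragraph{Step 1: Compare the two response vectors.}
Use Gaussian tails and Bernstein's inequality on a grid of mesh $1/N$. Outside an event of probability $q^{-1/3}$, we have $\|G\|_\infty\le\sqrt\ell$, and $G$ satisfies \eqref{eq:cdf} with $C\varepsilon$ in place of $\varepsilon$. We claim that then
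\begin{equation}\label{eq:eta}
|\eta_i|\le C\ell\varepsilon e^{G_i^2/4}\qquad\text{for all }i.
\end{equation}
Put $x=G_i$ and $a=C'\varepsilon e^{x^2/4}$ with $C'$ large. If $a>\ell^{-1/2}$, then $|\eta_i|\le2\sqrt\ell\le2\ell a$. Otherwise $\varepsilon\le e^{-x^2/4}$, and the normal density varies by a bounded factor on $[x-a,x+a]$. On this interval both $F_y$ and $F_G$ are within $C\varepsilon e^{-x^2/4}$ of $\Phi$, whereas $|\Phi(x\pm a)-\Phi(x)|\ge cC'\varepsilon e^{-x^2/4}$. Thus $F_y(x-a)<F_G(x)<F_y(x+a)$, which gives $|\eta_i|\le a$.

Define
\[
Q=\max_{t\le b}\biggl(\frac1{N_t}\sum_{i\in A_t}e^{G_i^2/2}\,\1\{|G_i|\le\sqrt\ell+1\}\biggr)^{1/2}.
\]
Each truncated exponential has expectation at most $C\sqrt\ell$. By \eqref{eq:route} and \eqref{eq:sizes},
\begin{equation}\label{eq:Q}
\E[Q^2\1\{\text{regular}\}]\le C\ell^{3/2}.
\end{equation}

Apply Lemma~\ref{lem:loo}(i) and (ii) given $G$, attaching $\Pi_{A_t}\eta$, $\Pi_{A_t}G$ and the vectors that define regularity. Let $\Omega$ be the intersection of all the events so far, so that $\P(\Omega^c)\le2q^{-1/3}$. On $\Omega$,
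\begin{equation}\label{eq:move}
|\ip w\eta|\le C\ell^{3/2}\varepsilon Q,\qquad |\ip wG|\le C\ell
\end{equation}
for two kinds of unit vector $w$. For a contrast $u_{A_t}(Z_j)$ with $t<b$, this follows from \eqref{eq:score}, \eqref{eq:hoef} and \eqref{eq:eta}. For any unit vector supported on $A_b$, it follows from Cauchy--Schwarz, since $N_b<M\ell$.

\paragraph{Step 2: Identify the ways in which the path can change.}
Let $b'$ be the first index with $N_{b'}\le\log_2(q/\ell^4)$. On $\Omega$ the path has at most $(M+1)\ell$ splits, so $\E_\zeta\phi\le C\ell^2/q$. Every sign pattern on $A_{b'}$ has probability at least $\ell^4/q$. From step $b'$ onward, the winner therefore induces the best of all bipartitions. When the responses are distinct, a best bipartition is a cut in their sorted order. So every later node is a block of consecutive ranks in $A_{b'}$.

Extend the label of length $b'$ by the ordering of $G$ on $A_{b'}$. Let $K$ be the resulting cone. It is defined by the linear forms in \eqref{eq:cone} and the differences of consecutive responses on $A_{b'}$. Each form has norm at most $2$. Let $\mathcal G_K$ consist of the following functions:
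\begin{itemize}
\item the minimum $g_0$ of the forms defining $K$;
\item the functions $|\ip{w-w'}{\cdot}|$, where $w,w'$ are the contrasts of two different sorted cuts of one block of consecutive ranks, each positive on its upper part.
\end{itemize}
Then $|\mathcal G_K|\le\ell^5$. Suppose that $\Omega$ holds and that
\begin{equation}\label{eq:safe}
g(G)>\tfrac12\ell^2\varepsilon Q\qquad\text{for all }g\in\mathcal G_K.
\end{equation}
By \eqref{eq:move}, $G+\eta$ lies in $K$, and each block has the same unique best cut for $G+\eta$ as for $G$. The same columns induce that cut, with the same priorities. The two paths therefore coincide, and the leaf values differ by at most $\ell^2\varepsilon Q$. It remains to bound the probability that \eqref{eq:safe} fails.

\paragraph{Step 3: Find a direction deep inside each regular cone.}
We construct $D$ such that every form defining $K$ is at least $1$ at $D$. Start with the centered vector of ranks on $A_{b'}$. For $t=b'-1,\dots,b$ in turn, add $N_t(1+2\|D\|)u_t$ to the current $D$. By \eqref{eq:angle}, the forms of step $t$ become at least $1$. Finally add $10(1+2\|D\|)\sum_{t<b}u_t$, which handles the remaining forms by \eqref{eq:boost} with $\rho=1$. Each addition is constant on the later nodes, so it does not affect the forms already treated. We obtain
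\[
1+\|D\|\le\Gamma:=\ell^{\,2(b'-b)+3}.
\]

We next bound $b'-b$. For $b\le t<b'$, put $x_t=N_t-\log_2q$. Each step removes a row, so at most $18\log_2\ell+1$ of these steps have $x_t<14\log_2\ell$. Call any other step \emph{slow} if it removes at most $a_t=\lfloor x_t/(4\log_2(M\ell))\rfloor$ rows. Those that are not slow multiply $x_t$ by at most $1-1/(4\log_2(M\ell))$, so there are at most $C\log^2\ell$ of them. A uniform column would give a slow step with probability at most
\[
(N_t+1)^{a_t}2^{-N_t}\le2^{-x_t/2}/q\le\ell^{-7}/q.
\]
By Lemma~\ref{lem:loo}(iii) with $t_0=\ell^2$, the probability of a regular path with $k$ or more slow steps is at most $\ell^{-5k}$. Consequently,
\begin{equation}\label{eq:Gamma}
\E[\Gamma^2\1\{\text{regular}\}]\le\ell^{C\log^2\ell}\sum_{k\ge0}\ell^{4k}\ell^{-5k}\le\Lambda.
\end{equation}

\paragraph{Step 4: Anti-concentration within a cone.}
Fix the columns, a regular cone $K$, and $g\in\mathcal G_K$. If $g=g_0$, put $D'=D$. Otherwise put
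\[
D'=D\pm\frac{w-w'}{2\|w-w'\|},
\]
with the sign chosen so that $|\ip{w-w'}{D'}|\ge\|w-w'\|/2\ge1/\ell$. In both cases $D'\in\overline K$ and $\|D'\|\le\Gamma$. Moreover, two points of $K\cap\{g\le x\}$ cannot differ by $aD'$ with $a>2\ell x$. The vector $D'$ is a combination of $u_0,\dots,u_{b-1}$ and a centered vector on $A_b$, and these are orthogonal. Hence \eqref{eq:move} gives $|\ip{D'}G|\le\ell^2\Gamma$ on $\Omega\cap\{G\in K\}$.

On $K$, the quantity $Q$ is a fixed function of $G$. For $\varrho$ a power of $2$, let
\[
E=\{G\in K:\ \|G\|_\infty\le\sqrt\ell,\ \ |\ip{D'}G|\le\ell^2\Gamma,\ \ \varrho<Q\le2\varrho,\ \ g(G)\le\ell^2\varepsilon\varrho\}.
\]
Translate $E$ by $aD'$, where $a$ runs over the multiples of $3\ell^3\varepsilon\varrho$ in $[0,(\ell^2\Gamma)^{-1}]$. These translates are disjoint, and there are at least $(3\ell^5\Gamma\varepsilon\varrho)^{-1}$ of them. Each coordinate moves by at most $\ell^{-2}$, so they lie in $K\cap\{\varrho/2<Q\le4\varrho\}$. Lemma~\ref{lem:shift} with $x=2$ gives
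\[
\P\{G\in E\}\le C\ell^5\Gamma\varepsilon\varrho\;\P\{G\in K,\ \varrho/2<Q\le4\varrho\}.
\]
Sum over $\varrho$, over $g$, and over the disjoint regular cones, and then average over the columns. By \eqref{eq:Q}, \eqref{eq:Gamma} and Cauchy--Schwarz,
\[
\P\{\Omega\text{ holds and \eqref{eq:safe} fails}\}\le C\ell^{10}\varepsilon\,\E[\Gamma Q\1\{\text{regular}\}]\le\Lambda\varepsilon.
\]
On this event the leaf values differ by at most $2\sqrt\ell$. The event $\Omega^c$ contributes at most $C\sqrt{n}\,q^{-1/6}\le\varepsilon$ to \eqref{eq:ghost}, again by Cauchy--Schwarz. Together with Step 2 and \eqref{eq:Q}, this proves the theorem.\qed

\section{Pointwise spatial adaptation for fully grown forests}

We now restore the signal features. Define two MID thresholds and a remainder by
\[
\delta_-=\frac{\sigma^2\ell}m,\qquad
\delta_+=\frac{3(1+\kappa^2)\sigma^2\ell}m,\qquad
r(A)=\begin{cases}|A|^{-1/2}+v(A)/\sigma^2,&\osc(A)\le\sigma\ell^{-2},\\ 1,&\text{otherwise.}\end{cases}
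\]
The first term of $r(A)$ is the sampling error of a node mean. The second is quadratic in the variation of $f^*$ over the node.

\begin{theorem}[A fully grown forest stops implicitly]\label{thm:main}
Grant Assumptions~\ref{ass:model} and~\ref{ass:dim}.
\begin{enumerate}
\item[\textup{(i)}] With probability at least $1-n^{-3}$ over the data and $\Theta$, every $\bx$ with $|A_{\delta_-}(\bx)|\ge\ell^{10}$ satisfies
\[
A_{\delta_-}(\bx)\subseteq A^\dagger(\bx)\subseteq A_{\delta_+}(\bx).
\]
\item[\textup{(ii)}] For each $\bz\in\{-1,1\}^q$, with probability at least $1-n^{-3}$ over the data, every $\bx\in[0,1]^s$ satisfies
\[
\bigl|\frf(\bx,\bz)-\E_\Theta[\bar Y_{A^\dagger(\bx)}]\bigr|\le\sigma\Lambda\,\E_\Theta[r(A^\dagger(\bx))].
\]
\end{enumerate}
\end{theorem}

To obtain rates we impose the conditions of \citet{xu2026} on $(\bX,Y)$. For a rectangle $A\subseteq[0,1]^s$, write $P(A)=\P\{\bX\in A\}$ and $V(A)=P(A)\Var[f^*(\bX)\mid\bX\in A]$.

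\begin{assumption}[Conditions for CART-MID]\label{ass:mid}
The density of $\bX$ is bounded above and away from zero. For some $L\ge1$ and measurable $\alpha_j:[0,1]\to[\alpha_{\min},1]$ with $\alpha_{\min}>0$,
\[
|f^*(\bx)-f^*(\bx')|\le L\sum_{j=1}^s|x_j-x_j'|^{\alpha_j(x_j)}\qquad\text{for all }\bx,\bx'.
\]
Sufficient impurity decrease holds: for some $\lambda>0$, the supremum of $V(A)-V(A_L)-V(A_R)$ over splits of any rectangle $A$ is at least $\lambda V(A)$. If $s\ge2$, the two geometric hypotheses of Theorem~4.4 of \citet{xu2026} also hold, with compatible constants.
\end{assumption}

The geometric hypotheses hold if the density satisfies the same H\"older condition and the squared oscillation of $f^*$ on each rectangle is at most a constant times its conditional variance. Additive functions with polynomial or square-root components are examples \citep[Propositions~5.2, 5.3 and~5.8]{xu2026}. Put
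\[
\bar\alpha(\bx)=\Bigl(\frac1s\sum_{j=1}^s\frac1{\alpha_j(x_j)}\Bigr)^{-1},\qquad
\beta(\bx)=\frac{\bar\alpha(\bx)}{2\bar\alpha(\bx)+s}.
\]

\begin{theorem}[Pointwise upper bound for fully grown forests]\label{thm:rate}
Grant Assumptions~\ref{ass:model}, \ref{ass:dim} and~\ref{ass:mid}, where $C_0$ may now depend on $\kappa$, and $n_0$ on all the model constants. For each $\bz\in\{-1,1\}^q$, with probability at least $1-1/n$,
\[
|\frf(\bx,\bz)-f^*(\bx)|\le C'\exp\{C(\log\log q)^3\}\;n^{-\beta(\bx)}\qquad\text{for all }\bx\in[0,1]^s.
\]
Here $C$ is universal, and $C'$ depends only on $s$, $\sigma$, $\kappa$ and the constants in Assumption~\ref{ass:mid}.
\end{theorem}

\begin{remark}[Minimax optimality]
The rate $n^{-\beta(\bx)}$ is the pointwise minimax rate over the anisotropic H\"older class, even when the signal features are known \citep{stone1982,xu2026}. The extra factor is $n^{o(1)}$ whenever $\log q$ is polylogarithmic in $n$.
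\end{remark}

\begin{remark}[Role of the noise features]
Take $s=1$ and $f^*(x)=\sqrt x$. Theorem~6.1 of \citet{xu2026} shows that no leaf size gives a single tree both the rate $n^{-1/4}$ at $0$ and the rate $n^{-1/3}$ at $1$. For polynomial $q$, Theorem~\ref{thm:rate} gives both, up to $n^{o(1)}$, with leaf size one. If the noise features are deleted, each tree becomes the nearest neighbor rule on its subsample. The forest is then a linear smoother with weight $m/n$ on one response. Its conditional variance is at least $\sigma^2(m/n)^2$, so it is inconsistent.
\end{remark}

\begin{remark}[Comparison with previous work]
The idea that bagging prunes implicitly was put forward by \citet{coulombe2020}. The regularizing effect of noise features was demonstrated by \citet{mentch2022}, with supporting theory for linear base learners; see also the population analysis in \citet{noise2026}. Random probes have long served as a stopping device in variable selection \citep{stoppiglia2003}. For fully grown CART forests, \citet{scornet2015} proved consistency in additive models, with a vanishing subsample fraction and an additional decorrelation hypothesis. \citet{arnould2023} obtained logarithmic rates for interpolating median forests, whose splits ignore the responses. We know of no published minimax rate for a forest of fully grown, non-honest CART trees built on a constant fraction of the sample.
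\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof uses Theorem~\ref{thm:center} and three further results, which are proved in Appendices~\ref{app:return} and~\ref{app:avg}. The first is the stopping property. Let $S(A)$ be the maximum of $|\ip uf|$ over the signal contrasts of $A$, or zero if there are none. Call a row set $B$ \emph{quiet} if
\[
|B|\ge\ell^{10},\qquad\osc(B)\le\ell^{-2},\qquad S(B)\le1.5\sqrt\ell.
\]

\begin{proposition}[Signal features do not return]\label{prop:return}
Let $B$ be a fixed quiet set. With probability at least $1-n^5e^{-\nu}$, no signal feature beats the winning column at any node $A_t$, $t\ge1$, of the noise path from $A_0=B$.
\end{proposition}

\begin{proposition}[Subsampling averages out the columns]\label{prop:avg}
Fix $Y$ and the query. Let $\psi$ be any function of the query's path, including the features used, with $|\psi|\le1$. Then $\Var[\E_\Theta\psi]\le Cq^{-0.15}$, the variance being over $Z_1,\dots,Z_q$.
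\end{proposition}

Given $I$, a \emph{trace} is the set of rows of $I$ whose signal features lie in some rectangle. There are at most $n^{2s}$ traces.

\begin{lemma}[Uniform bounds over traces]\label{lem:unif}
With probability at least $1-n^{-20s}$, we have $\|Y\|_\infty\le\sqrt\ell/2$, and the following statements hold for every trace $B$ with $|B|\ge\ell^{10}$ and every column $j$. Here $B^+=\{i\in B:Z_{ij}=1\}$.
\begin{enumerate}
\item[\textup{(a)}] $\bigl|\|\Pi_BY\|^2/|B|-1-v(B)\bigr|\le0.01$, and $|\ip u\xi|\le\sqrt{2\nu}$ for every signal contrast $u$ of $B$.
\item[\textup{(b)}] $|B^+|\ge|B|/3$, and the squared score of $Z_j$ at $B$ is at most $2.1\,\ell\,\|\Pi_BY\|^2/|B|$.
\item[\textup{(c)}] For every trace $B'\supseteq B$, the vector $y=\Pi_{B'}Y$ satisfies $\|y_{B^+}\|^2\le0.51\|y\|^2$.
\item[\textup{(d)}] If $\osc(B)\le\ell^{-2}$, then $|\bar f_{B^+}-\bar Y_B|\le C\sqrt{\ell/|B|}$, and $(Y_i-\bar f_{B^+})_{i\in B^+}$ satisfies \eqref{eq:cdf} with $\varepsilon=C\sqrt\ell\,r(B)$.
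\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The midpoints of pairs of observed coordinates cut $[0,1]^s$ into at most $n^{2s}$ boxes, and all paths are constant on each box. It suffices to fix $\bx$ and prove both claims with failure probability $Cn^{-9s}$. Write $\psi=T_\Theta(\bx,\bz)-\bar Y_{A^\dagger}$. We work on the event $\Omega_Y=\{\|Y\|_\infty\le\sqrt\ell/2\}$, where $|\psi|\le\sqrt\ell$. If $\ell^{10}>n$, both claims are then trivial, so assume $\ell^{10}\le n$.

\medskip\noindent\textbf{Step 1: Locate the first noise split.}
Work on the events of Lemmas~\ref{lem:loo}(i) and~\ref{lem:unif}. Lemma~\ref{lem:floor} applies, with $W=B$, to each trace $B$ on the path that has at least $\ell^{10}$ rows. The winning squared score there is at least
\begin{equation}\label{eq:level}
1.7\,\ell\,\|\Pi_BY\|^2/|B|>\ell.
\end{equation}
At $A_{\delta_-}$, every signal split has squared score below $\ell$. If $|A_{\delta_-}|\ge\ell^{10}$, a noise feature therefore wins at or above that node. By Lemma~\ref{lem:unif}(a) and (b), every squared score at $A^\dagger$ is then at most $2.1(1.01+\kappa^2)\ell<m\delta_+$. So CART-MID$(\delta_+)$ stops at or above $A^\dagger$. This proves (i).

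\medskip\noindent\textbf{Step 2: Reduce to a noise path.}
If the path has no noise split, then $\psi=0$. If $|A^\dagger|<\ell^{10}$ or $\osc(A^\dagger)>\ell^{-2}$, then $|\psi|\le\Lambda r(A^\dagger)$ trivially. In the remaining case, Lemma~\ref{lem:unif}(a) and (b) give $S(A^\dagger)\le1.46\sqrt\ell+\sqrt{2\nu}$, so $A^\dagger$ is quiet. Apply Proposition~\ref{prop:return} to all quiet traces. Outside an event of probability $Cn^{-20s}$, the path below $A^\dagger$ is the noise path. Let $T^\circ$ denote the leaf value of that noise path.

\medskip\noindent\textbf{Step 3: Remove the conditioning on the losing columns.}
Let $\cH$ be generated by $Y$, $I$, the signal priorities, the node $A^\dagger$, and the column that wins there, together with its index. Let $A^+$ be the next node. Let $\mathcal E$ be the set of columns that would beat the winner at $A^\dagger$ or at one of its ancestors. Given $\cH$, the other $q-1$ columns are independent, each conditioned to avoid $\mathcal E$.

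Outside an $\cH$-measurable event of probability $Cn^{-20s}$, the set $\mathcal E$ has probability at most $q^{-0.99}$, and \eqref{eq:level} and the conclusions of Lemma~\ref{lem:unif} hold for these nodes and this column. Fix such a realization of $\cH$.

Draw $q-1$ unconditioned columns. Replace each one that lies in $\mathcal E$ by an independent draw conditioned to avoid $\mathcal E$. The result has the required conditional law and is independent of the set of replaced indices. The noise paths from $A^+$ before and after replacement agree unless one of them uses a replaced index. For the path after replacement, this has probability at most $nq^{-0.99}$.

For the path before replacement, fix an index $j$. Let $\phi$ be the challenger function of the path grown without column $j$. It depends only on $\zeta_{A^+}$, and $\E_\zeta\phi\le q^{-0.99}$ except with probability $q^{-10}$. Let $B$ be $A^\dagger$ or an ancestor, and put $y=\Pi_BY/\|\Pi_BY\|$. By \eqref{eq:score} and \eqref{eq:level}, a column that beats the winner at $B$ has either $\bar\zeta_B^2>0.1$ or $|\ip\zeta y|\ge\sqrt{1.5\ell}$. The first event has probability below $q^{-10}$. For the second, put $\theta=0.4\sqrt\ell$. Apply H\"older's inequality with exponents $5/4$ and $5$ on the coordinates in $A^+$, and use independence for the others. Since $\|y_{A^+}\|^2\le0.51$,
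\[
\E_\zeta\bigl[\phi\,\1\{\pm\ip\zeta y\ge\sqrt{1.5\ell}\}\bigr]
\le(\E_\zeta\phi)^{4/5}\exp\Bigl\{-\theta\sqrt{1.5\ell}+\frac{\theta^2}2\bigl(1+4\|y_{A^+}\|^2\bigr)\Bigr\}\le q^{-1.03}.
\]
Summing over $j$, $B$ and the sign shows that the two paths differ with probability at most $Cnq^{-0.03}$.

\medskip\noindent\textbf{Step 4: Center a single tree.}
Trees are equivariant under translation of the responses. By Lemma~\ref{lem:unif}(d), Theorem~\ref{thm:center} applies to $(Y_i-\bar f_{A^+})_{i\in A^+}$ and the unconditioned columns. Since $r\ge n^{-1/2}$ absorbs the error from Step 3,
\[
\bigl|\E[T^\circ\mid\cH]-\bar Y_{A^\dagger}\bigr|\le\Lambda r(A^\dagger).
\]
Collecting the exceptional events of Steps 2 and 3 gives
\[
\E\Bigl[\1_{\Omega_Y}\bigl(|\E[\psi\mid\cH]|-\Lambda r(A^\dagger)\bigr)_+\Bigr]\le C\sqrt\ell\,n^{-20s}\le n^{-10s}.
\]
By Markov's inequality, outside an event of probability $2n^{-9s}$,
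\[
|\E[\psi\mid Y]|\le\Lambda\,\E[r(A^\dagger)\mid Y]+1/n.
\]

\medskip\noindent\textbf{Step 5: Average the trees.}
Apply Proposition~\ref{prop:avg} to $\psi/\sqrt\ell$ and to $r(A^\dagger)/2$. By Chebyshev's inequality, $\E_\Theta\psi$ and $\E_\Theta r(A^\dagger)$ are within $1/n$ of their conditional means given $Y$, except with probability $Cn^3q^{-0.15}$. Since $r\ge n^{-1/2}$, claim (ii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Here $\lesssim$ hides dependence on the model constants. We may assume that $\ell\le n^{c'}$ for a small $c'>0$ depending on $\alpha_{\min}$ and $s$. Otherwise $\Lambda\ge n\sqrt\ell$, and the claim follows from $\|Y\|_\infty\le\sqrt\ell/2$.

Each subsample consists of $m$ independent observations. For large $C_0$, the thresholds $\delta_\pm$ are of the form required by \citet{xu2026}, with confidence parameter at least $5\log n$. We use the following conclusions from that paper, which hold with probability at least $1-n^{-3}$. First, for $\delta\in\{\delta_-,\delta_+\}$ and all $\bx$,
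\begin{equation}\label{eq:import}
|\bar Y_{A_\delta(\bx)}-f^*(\bx)|\lesssim\delta^{\beta(\bx)},\qquad
P(A_\delta(\bx))\gtrsim\delta^{1-2\beta(\bx)},\qquad
V(A_\delta(\bx))\lesssim\delta.
\end{equation}
For $s=1$, these are their Theorem~3.1 and Steps 2 and 4 of its proof. For $s\ge2$, they are their Theorem~4.4, Lemma~D.4 and the variation bound in the proof of Proposition~D.2. Second, every rectangle $A$ with $mP(A)\ge\ell^2$ contains $\asymp mP(A)$ rows. Its averages of $Y$, $f^*$ and $(f^*)^2$ are within $O(\sqrt{\ell/(mP(A))})$ of their population values. These facts are their Lemmas~2.6, B.5 and~B.6.

Write $A_\pm=A_{\delta_\pm}(\bx)$ and $\varrho=(\ell/n)^{\beta(\bx)}$. By \eqref{eq:import}, $|A_-|\gtrsim\ell\varrho^{-2}$, so $|A_-|\ge\ell^{10}$. On the event of Theorem~\ref{thm:main}(i) we therefore have $A_-\subseteq A^\dagger\subseteq A_+$. Since $V$ is monotone under inclusion,
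\[
V(A^\dagger)/P(A_-)\le V(A_+)/P(A_-)\lesssim\varrho^2.
\]
The left side bounds the conditional variance of $f^*$ on $A^\dagger$. It also bounds the squared difference between the conditional means of $f^*$ on $A^\dagger$ and $A_-$. Hence $|\bar Y_{A^\dagger}-f^*(\bx)|\lesssim\varrho$ and $v(A^\dagger)\lesssim\varrho$. Applying the first bound in \eqref{eq:import} at all points of $A_+$ gives $\osc(A^\dagger)\le\ell^{-2}$. Thus $r(A^\dagger)\lesssim\varrho$.

By Markov's inequality, with probability at least $1-2n^{-2}$ over the data, these bounds hold for all $\bx$ outside a set of $\Theta$ of probability $1/n$. That set contributes at most $\Lambda/n$ to the error. Theorem~\ref{thm:main}(ii) completes the proof.\qed

\section{Discussion}

We have shown that a forest of interpolating CART trees can be spatially adaptive. Competition from irrelevant features imposes an MID rule on the relevant ones, and averaging cancels the splits made after that point. A forest of $n$ trees suffices. Indeed, Hoeffding's inequality and a union bound over the $n^{2s}$ boxes bound its Monte Carlo error by $C\sigma\ell/\sqrt n$. The conclusion cannot be uniform in $\bz$, because at a training point about half of the trees return that point's own response.

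The assumptions leave several questions open. Our constant $C_0$ is very large, so the theorem identifies a mechanism and is not a practical recipe. The factor $\Lambda$ exceeds a power of $\log q$ only because of the nodes with $O(\log q)$ rows treated in \eqref{eq:Gamma}. Symmetry of the errors enters through \eqref{eq:ghost}, and we do not know whether a polynomial rate survives for skewed errors. Continuous noise features would bring end cuts into the noise path, which our argument does not cover. Finally, we let each node examine all features. With feature subsampling, a noise feature can win merely because no signal feature was offered, and the comparison with MID has to be changed.

\appendix

\section{Proofs of the preliminary lemmas}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
(i) This is a sample compression argument \citep{littlestone1986}. Fix a sequence of $J$ features, and grow a path by taking the best split on each in turn. Let $p$ be the probability that a challenger beats one of these features at its node or splits the last node. Then $p$ depends only on the listed features. For this to be the true path, none of the at least $q/2$ other columns may do so, which has conditional probability at most $e^{-pq/2}$. The failure probability is thus at most $\sum_{J\ge0}(2q)^Jq^{-15(J+1)}\le q^{-10}$.

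(ii) If column $j$ is not used before $A_t$, then $(A_0,\dots,A_t)$ is also an initial segment of the path grown without it. That path is independent of $Z_j$. Hoeffding's inequality bounds each failure probability by $2q^{-18}$, and there are at most $nq^2$ triples $(t,j,h)$.

(iii) Fix times $t_1<\dots<t_k<t_0$ and distinct columns $j^1,\dots,j^k$. Define a path that is forced to use $j^i$ at time $t_i$ and uses the best of the remaining columns at other times. It agrees with the true path whenever the true path uses $j^i$ at $t_i$ for all $i$. In the forced path, column $j^i$ is independent of everything that precedes its use. All $k$ memberships therefore hold with probability at most $p^k$. Now sum over the times and columns.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
Normalize $\|y_W\|=1$, and tilt the law of $\zeta_W$ by $\exp\{\theta\ip\zeta{y_W}\}$ with $\theta=\sqrt{1.8\ell}$. Under the tilted law, $\ip\zeta{y_W}$ has variance at most $1$. Its mean is $\sum_Wy_i\tanh(\theta y_i)$, which lies in $[(1-Cc_0^2)\theta,\theta]$. So it falls in $[\sqrt{1.7\ell},\theta+2]$ with tilted probability at least $3/4$. Also $\sum_W\log\cosh(\theta y_i)\ge(1-Cc_0^2)\theta^2/2$. Undoing the tilt, for small $c_0$ we get
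\[
\P\{\ip\zeta{y_W}\ge\sqrt{1.7\ell}\}\ge\tfrac34\exp\{-(1+Cc_0^2)\theta^2/2-2\theta\}\ge2q^{-0.95}.
\]
The rows outside $W$ make a nonnegative contribution with probability at least $1/2$. By \eqref{eq:score}, a challenger attains the stated score with probability at least $q^{-0.95}>q^{-0.99}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The density at $y+h$ is the density at $y$ times $\exp\{-\ip h{y-f}-\|h\|^2/2\}$. Each translate thus has probability at least $e^{-x}\P\{Y\in E\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
The case $w=-u_t$ is immediate. Otherwise $w=\pm u_{A_t}(Z_j)$ for a column $j\notin\{j_0,\dots,j_t\}$. Then $\ip w{u_{t'}}=0$ for $t'<t$. For $t'\ge t$, regularity and \eqref{eq:score} give
\[
|\ip w{u_{t'}}|\le\begin{cases}
1.01\,\gamma_t,&j\notin\{j_0,\dots,j_{t'}\},\\
1.01\sqrt{N_{t'}/N_t}\le1.01\cdot0.72^{t'-t},&j=j_{t'},\\
0,&j\text{ was used before step }t'.
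\end{cases}
\]
The second case occurs at most once, and then $t'>t$. Its weighted contribution is at most $0.81\rho^{k-1-t}$. Since $\gamma_t\le6M^{-1/2}0.72^{k-1-t}$, the other terms contribute at most $1.01(k-t)\gamma_t\le0.09\rho^{k-1-t}$ for large $M$. This proves \eqref{eq:boost}.

Now let $w$ be any contrast $\pm u_{A_t}(Z_j)$ with $t<k$, including $u_t$. In case (a), $\|w\|_\infty\le2/\sqrt{N_t}$ gives
\[
|\ip wh|\le2\|h\|\sqrt{|W|/N_k}\;0.9^{k-1-t}.
\]
In case (b), $\ip wh=0$ if column $j$ is used before $A_k$. Otherwise $|\ip wh|\le1.01\gamma_t\|h\|\le7\|h\|M^{-1/2}0.9^{k-1-t}$. In either case, \eqref{eq:boost} shows that every form in \eqref{eq:cone} is nonnegative at $\theta D_k+h$.
\end{proof}

\section{Proof of Proposition~\ref{prop:return}}\label{app:return}

Constants are chosen in the order $C_1$, $M$, $\omega$, $\epsilon$, $C_0$. In this appendix, $C$ does not depend on $M$.

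\paragraph{Step 1: Concentration along the path.}
For $k=0,1,2$, let $g^{(k)}$ have entries $(Y_i-\bar f_B)^k\1\{|Y_i-\bar f_B|\le4\}$. Outside an event of probability $Cne^{-\nu}$, we have $\|Y\|_\infty\le\sqrt\ell$, and the means of these three vectors on $B$ are within $0.01$ of $1$, $0$ and $1$.

Apply Lemma~\ref{lem:loo}(i) and (ii) given $Y$. Attach the vectors that define regularity. Attach also $\1_W$ and $\Pi_Wg$, where $W$ is $A_t$ or one side of a signal split of $A_t$, and $g\in\{f,\xi,g^{(0)},g^{(1)},g^{(2)}\}$. We work on all these events. If such a $W$ has at least $M\ell$ rows, then $W'=W\cap A_{t+1}$ satisfies
\begin{equation}\label{eq:drift}
0.49\le\frac{|W'|}{|W|}\le0.51,\qquad
|\bar g_{W'}-\bar g_W|=\frac{|\ip{Z_{j_t}}{\Pi_Wg}|}{2|W'|}\le\frac{7\sqrt\ell\,\|\Pi_Wg\|}{|W|}.
\end{equation}

\paragraph{Step 2: The path does not collect large errors.}
We claim that, outside an event of probability $n^2e^{-\nu}$, all $k\le b$ and all nonempty $W\subseteq A_k$ satisfy
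\begin{equation}\label{eq:norm}
\|\xi_W\|\le C_1\chi_W,\qquad\text{where }\chi_W^2=|W|\log(eN_k/|W|)+\nu.
\end{equation}
Fix the columns and a regular cone $K$ of length $k$. Let $h/\chi_W$ range over a $1/2$-net of the unit sphere of $\R^W$, of size at most $5^{|W|}$. By Lemma~\ref{lem:boost}(a),
\[
h'=40\chi_W\sqrt{|W|/N_k}\,D_k-h\in\overline K,\qquad\|h'\|\le121\chi_W.
\]
By Lemma~\ref{lem:shift} with $H=1$, the part of $K$ where $\ip{h'}\xi+\|h'\|^2/2\le-4\chi_W^2$ has probability at most $e^{-4\chi_W^2}\P\{Y\in K\}$. There are at most $(eN_k/a)^{3a}$ pairs $(W,h)$ with $|W|=a$. Sum over these pairs, over $a$, over the cones, and over $k$. Outside an event of probability $n^2e^{-\nu}$,
\begin{equation}\label{eq:ind}
\|\xi_W\|\le80\sqrt{|W|/N_k}\,|\ip{D_k}\xi|+C\chi_W.
\end{equation}
Let $C_1$ be twice this last constant. We prove \eqref{eq:norm} by induction on $k$, noting that $D_0=0$. If it holds for $t<k$, then $\|\xi_{A_t}\|\le C_1\sqrt{2N_t}$. By \eqref{eq:score} and \eqref{eq:hoef}, $|\ip{u_t}\xi|\le9C_1\sqrt\ell$, and hence
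\begin{equation}\label{eq:Dxi}
|\ip{D_k}\xi|\le90C_1\sqrt\ell.
\end{equation}
Since $N_k\ge M\ell/3$, the first term in \eqref{eq:ind} is at most $C_1\chi_W/2$ for large $M$. This closes the induction.

\paragraph{Step 3: Large nodes, $1\le t<b$.}
Summing \eqref{eq:drift} shows that the mean of each $g^{(k)}$ drifts by at most $C/\sqrt M$ between $B$ and $A_t$. Let $W=\{i\in A_t:|Y_i-\bar f_B|\le4\}$ and $y=\Pi_{A_t}Y$. Then $\|y_W\|^2\ge\|\Pi_WY\|^2\ge0.9N_t$. By \eqref{eq:norm}, $\|y_W\|_\infty\le5+2C_1$. For large $M$, Lemma~\ref{lem:floor} shows that the winning score is at least $\sqrt{1.5\ell}>1.22\sqrt\ell$.

We bound the score of a signal contrast $u$ by treating $f$ and $\xi$ separately. A signal split of $A_t$ is the restriction of a signal split of $A_{t-1}$. If one side of the latter has fewer than $M\ell$ rows, then $|\ip uf|\le\sqrt{M\ell}\osc(B)\le1$. Otherwise \eqref{eq:drift} applies to both sides. The factor $(|A_L|^{-1}+|A_R|^{-1})^{-1/2}$ is multiplied by at most $0.72$, and the drift of the two means adds at most $14\sqrt\ell\osc(B)\le1$. Thus $S(A_t)\le0.72S(A_{t-1})+1$. Since $B$ is quiet,
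\[
S(A_t)\le1.08\sqrt\ell+4\qquad(1\le t<b).
\]

For the error term, apply Lemma~\ref{lem:shift} on each regular cone of length $t$, with $H=1$, $x=-\nu$, and the shift $\sqrt\nu\,(140M^{-1/2}D_t\mp u)$. By Lemma~\ref{lem:boost}(b) this shift lies in $\overline K$, and its squared norm is at most $2\nu$. Using \eqref{eq:Dxi}, we find that outside an event of probability $2sn^2e^{-\nu}$, all such $t$ and $u$ satisfy
\[
|\ip u\xi|\le CC_1\sqrt{\ell/M}+2\sqrt\nu\le0.1\sqrt\ell.
\]
Every signal score is therefore below $1.2\sqrt\ell$.

\paragraph{Step 4: The responses in $A_b$ do not cluster.}
Let $a=\lceil\ell/4\rceil$. We claim that for a small constant $\omega>0$, outside an event of probability $e^{-\nu}$, no $a$ responses in $A_b$ lie in an interval of length $2\omega$.

Fix a regular cone $K$ of length $b$, a set $W\subseteq A_b$ of size $a$, and a row $i_0\in W$. Let $E$ be the part of $K$ on which the responses in $W$ cluster in this way, \eqref{eq:Dxi} holds for $k=b$, and $\|\xi_{A_b}\|\le C_1\sqrt{2M\ell}$. Consider the shifts $40\sqrt\ell D_b+h$, where $h$ is supported on $W\setminus\{i_0\}$ with entries in $[0,1]\cap5\omega\mathbb Z$. They lie in $\overline K$ by Lemma~\ref{lem:boost}(a). The translates of $E$ are disjoint, because $|Y_i-Y_{i_0}|\le2\omega$ on $E$ for $i\in W$. Lemma~\ref{lem:shift} gives
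\[
\P\{Y\in E\}\le\exp\{CC_1\sqrt M\,\ell\}\,(5\omega)^{a-1}\,\P\{Y\in K\}.
\]
There are at most $2^{M\ell}$ sets $W$, so the claim follows for small $\omega$.

\paragraph{Step 5: Intermediate nodes, $\ell<N_t<M\ell$.}
Let $y=\Pi_{A_t}Y$. By Step 4, at least $\lceil\ell/2\rceil$ rows have $|y_i|\ge\omega$. With probability at least $2^{-\ell/2-2}>q^{-0.99}$, a challenger matches the signs of $y$ on that many such rows and makes a nonnegative contribution elsewhere. The winning score is therefore at least
\begin{equation}\label{eq:midfloor}
\tfrac12\,\omega\sqrt{\ell/M}.
\end{equation}
A signal split with smaller side $W$ has score at most $\sqrt{2/|W|}\,|\sum_Wy_i|$. If $|W|\le\epsilon\ell$, then by \eqref{eq:norm} this is at most
\[
\sqrt2\|\xi_W\|+\sqrt{2\epsilon}\,\|\xi_{A_b}\|+1
\le CC_1\Bigl(\sqrt{\epsilon\ell\log(eM/\epsilon)+\nu}+\sqrt{\epsilon M\ell}\Bigr).
\]
For small $\epsilon$ and large $C_0$, this is less than \eqref{eq:midfloor}.

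For $|W|>\epsilon\ell$ we use approximate exchangeability. Relabel the rows of $B$ by an independent uniform permutation $\pi$, so that $\tilde Y_i=Y_{\pi(i)}$, and relabel the columns and their priorities accordingly. Condition on the relabelled responses and columns. These determine $\tilde A_t=\pi^{-1}(A_t)$. The conditional law of $\pi$ is proportional to $\exp\{\sum_i\tilde Y_if_{\pi(i)}\}$.

Any two injections $\tilde A_t\to B$ are related by a permutation of $B$ that moves at most $2M\ell$ rows. Composing $\pi$ with it changes the exponent by at most $2M\ell\|Y\|_\infty\osc(B)\le\log2$. Hence the law of the restriction of $\pi$ to $\tilde A_t$ is at most twice the uniform law.

Let $W$ consist of the first or last $a$ rows of $A_t$ along a signal feature, with ties ordered in a fixed way. Under the uniform law, $\pi^{-1}(W)$ is a uniform subset of $\tilde A_t$ of size $a$. Such a subset is an independent Bernoulli$(a/N_t)$ selection conditioned on an event of probability at least $1/(N_t+1)$. Since $\sum_iy_i=0$, Hoeffding's inequality gives
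\[
\P\Bigl\{\Bigl|\sum_Wy_i\Bigr|>\sqrt\nu\,\|y\|,\ \|Y\|_\infty\le\sqrt\ell\Bigr\}\le4(n+1)e^{-2\nu}.
\]
Take a union bound over $t$, $a$ and the signal features. By \eqref{eq:norm}, $\|y\|\le CC_1\sqrt{M\ell}$. All the remaining signal scores are thus at most $CC_1\sqrt{M\nu/\epsilon}$, which is less than \eqref{eq:midfloor} for large $C_0$.

\paragraph{Step 6: Small nodes, $2\le N_t\le\ell$.}
A challenger induces the best of all bipartitions with probability at least $2^{-\ell}\ge q^{-0.7}$. By Lemma~\ref{lem:loo}(i), the winner induces it too, and the winner's priority $U$ satisfies $q^{-0.7}(1-U)\le q^{-0.99}$. A signal feature can beat it only with a priority above $1-q^{-0.29}$. The signal priorities are independent of the noise path, so this has total probability at most $snq^{-0.29}$.

Finally, the leaf has one row and admits no split. The failure probabilities above sum to at most $n^5e^{-\nu}$.\qed

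\section{Proofs of the averaging and uniform bounds}\label{app:avg}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Let $p_j$ be the probability, over $\Theta$, that the path uses column $j$. Deleting that column changes $\E_\Theta\psi$ by at most $2p_j$. By the Efron--Stein inequality and symmetry,
\[
\Var[\E_\Theta\psi]\le4q\,\E[p_1^2].
\]
Condition on $Z_2,\dots,Z_q$. Then $p_1=\E_\Theta[\phi_\Theta(Z_1)]$, where $\phi_\Theta$ is the challenger function of the path grown without column $1$. This function takes values in $[0,1]$ and depends only on the rows in the subsample. Put $p=q^{-0.99}$, and replace $\phi_\Theta$ by zero whenever $\E_\zeta\phi_\Theta>p$. By Lemma~\ref{lem:loo}(i), this changes $\E[p_1^2]$ by at most $2q^{-10}$.

Let $\Theta'$ be an independent copy of $\Theta$, with subsample $I'$. With norms taken under the uniform law on sign vectors, Cauchy--Schwarz gives
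\[
\E_\zeta[\phi_\Theta\phi_{\Theta'}]\le p^{1/2}\,\bigl\|\E_\zeta[\phi_\Theta\mid\zeta_{I'}]\bigr\|_{L^2}.
\]
A fixed row set $W$ lies in $I'$ with probability at most $2^{-|W|}$. Expanding in the Fourier--Walsh basis,
\[
\E_{I'}\bigl\|\E_\zeta[\phi_\Theta\mid\zeta_{I'}]\bigr\|_{L^2}^2
\le\sum_W2^{-|W|}\widehat\phi_\Theta(W)^2
\le\|\phi_\Theta\|_{L^{3/2}}^2\le p^{4/3}.
\]
The middle step is Bonami's hypercontractive inequality \citep[Chapter~9]{odonnell2014}. Therefore $\E[p_1^2]\le p^{7/6}+2q^{-10}$, and $qp^{7/6}=q^{-0.155}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
Gaussian tails give $\|\xi\|_\infty\le\sqrt{2\nu}$, the bound $|\bar\xi_B|\le\sqrt{2\nu/|B|}$, and the bound on signal contrasts. Next,
\[
\|\Pi_BY\|^2=\|\Pi_B\xi\|^2+2\ip{\Pi_Bf}\xi+|B|v(B).
\]
By chi-square and Gaussian tails, this is within $C(1+\kappa)\sqrt{|B|\nu}$ of $|B|(1+v(B))$. These bounds fail for some trace with probability at most $Csn^{2s+1}e^{-\nu}$. This proves (a) and the bound on $\|Y\|_\infty$.

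Condition on $Y$. By Hoeffding's inequality, $|\ip{Z_j}{\Pi_BY}|\le\sqrt{2(\ell+\nu)}\|\Pi_BY\|$ for all $j$ and $B$, except with probability $2n^{2s}e^{-\nu}$. Except with probability $q^{-10}$, inequality \eqref{eq:hoef} also holds for all $j$, $B$ and $B'$ when $h$ is $\1_B$, $\Pi_Bf$, or $(y_i^2)_{i\in B}$ with $y=\Pi_{B'}Y$. Now (b) follows from \eqref{eq:score}. For (c), use $\|y\|_\infty\le\sqrt\ell$ and $\|y\|\ge0.99\ell^5$ to get
\[
\|y_{B^+}\|^2\le\tfrac12\|y\|^2+3\sqrt\ell\,\|y\|_\infty\|y\|\le0.51\|y\|^2.
\]
The first claim of (d) follows from the bounds on $\ip{Z_j}{\Pi_Bf}$ and $\bar\xi_B$.

For the second claim, condition instead on the columns. Put $N=|B^+|$ and $\Delta_i=f_i-\bar f_{B^+}$. The empirical distribution function in question has mean
\[
\bar F(x)=\frac1N\sum_{i\in B^+}\Phi(x-\Delta_i).
\]
The $\Delta_i$ sum to zero and satisfy $|\Delta_i|\le\ell^{-2}$. Taylor's theorem gives $|\bar F(x)-\Phi(x)|\le Cv(B^+)e^{-x^2/4}$, and $v(B^+)\le3v(B)$. For $|x|\le\sqrt\ell+2$, we also have $\bar F(x)(1-\bar F(x))\le Ce^{-x^2/2}$. Apply Bernstein's inequality on a grid of mesh $1/N$, with a union bound over $B$ and $j$, and extend by monotonicity. Except with probability $q^{-10}$, the deviation from $\bar F(x)$ is at most $C(\sqrt{\ell/N}\,e^{-x^2/4}+\ell/N)$ for all $|x|\le\sqrt\ell+1$. This proves (d).
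\end{proof}

\end{document}
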